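# Nonparametric regression without correspondence: From monotonicity to smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we are handed $n$ random points of $[0,1]^d$ and the values of an unknown real function at these points, listed in an unknown order. Can the function be learned? Published positive answers assume that it is monotone or belongs to a finite-dimensional family.

We answer this question for Hölder classes with no shape constraint, under a uniform design in dimension $d\ge2$. There is a phase transition where the smoothness $s$ equals $d$. For $s>d$, a polynomial-time estimator has uniform error $n^{1-s/d}$, up to a logarithmic factor. For $s<d$, no estimator is consistent, even without noise. The exponent $1-s/d$ is optimal if noise of size $n^{-s/d}$ is allowed, so that losing the order multiplies the minimax risk by $n^{1+o(1)}$.

The estimator also tolerates larger noise and unrelated entries in the list. In that setting, we determine the minimax exponent at every noise level $\sigma\ge n^{-s/d}$.

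## 1 Introduction and main results

### 1.1 A model for shuffled responses

Given a sample of pairs $(X_i,Y_i)$ whose two halves have been separated, DeGroot, Feder and Goel [DFG71] asked how well the pairs can be reassembled. The associated learning problem is known as shuffled regression, unlabeled sensing, or regression without correspondence. One has
$$Y_i=f(X_i)+\sigma Z_i,\qquad i=1,\dots,n,\tag{1}$$
and observes $X_1,\dots,X_n$ together with the *unordered* list $\{Y_1,\dots,Y_n\}$. The goal is to estimate $f$.

Two cases have been studied in depth. The first is that of linear $f$. Without noise, $2d$ generic measurements determine every linear function [UHV18], and $d+1$ Gaussian measurements determine a fixed one [HSS17]. The noise levels at which the permutation can be recovered were studied in [PWC18, LWX24].

The second case is that of monotone $f$ on the line [CS16, RW19, BDD21, DM24]. Rigollet and Weed [RW19] proved that the minimax rate at a fixed noise level is $\log\log n/\log n$. Slawski and Sen [SS24] extended this approach to cyclically monotone maps of $\mathbb R^d$. Monotonicity is used because it makes the laws of $X$ and $f(X)$ determine $f$. Without it they do not: $f$ and $f\circ T$ give the same two laws whenever $T$ preserves the law of $X$.

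The two lists, however, also share their sampling fluctuations. Bai and Hsing [BH05] and Jiao, Wu and Xu [JWX25] determined when this dependence can be detected, assuming that the joint law of $(X,Y)$ is known. The latter paper singles out an unknown joint law as a much harder case, and its sequel [GWX26] treats linear dependence. To our knowledge, it has remained open whether these fluctuations suffice for learning in the classical nonparametric model.

We take $X_i$ i.i.d. uniform on $[0,1]^d$, $Z_i$ i.i.d. standard Gaussian, and $f$ in the unit ball $\mathcal H^s$ of the Hölder space $C^s([0,1]^d)$. The minimax risk is
$$\mathscr R(n,\sigma):=\inf_{\hat f}\sup_{f\in\mathcal H^s}\mathbb E\|\hat f-f\|_{L^2}.$$
For $d\ge2$, our results are the following.

**Estimation for $s>d$.** A polynomial-time estimator has uniform error $O(n^{1-s/d}(\log n)^{s/d})$ whenever $\sigma\le n^{-s/d}$. It needs no assumption on $f$ other than smoothness.

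**Impossibility for $s<d$.** The risk $\mathscr R(n,0)$ is bounded below by a positive constant. At $s=d$, it does not decay polynomially.

**The price of shuffling.** For $s>d$ we have $\mathscr R(n,n^{-s/d})=n^{1-s/d+o(1)}$. With paired data, local polynomial fitting at this noise level attains the noiseless rate $n^{-s/d+o(1)}$ (see [BDK+17] for the noiseless problem).

### 1.2 A model for imperfect lists

Two separately collected files seldom describe exactly the same individuals. We therefore also allow the list of responses to contain up to $n/2$ *extraneous* numbers. These are arbitrary, but fixed before the sample is drawn. Let $\mathscr R^+(n,\sigma)\ge\mathscr R(n,\sigma)$ be the minimax risk when the supremum also runs over these numbers.

**Sharp dependence on the noise.** For $s>d\ge 2$ and all $\sigma\ge n^{-s/d}$,
$$\mathscr R^+(n,\sigma)=n^{o(1)}\min\big\{1,\ \sqrt n\,\sigma^{1-d/(2s)}\big\}.\tag{2}$$
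The critical noise level is thus $n^{-s/(2s-d)}$, far above the typical spacing $1/n$ of the responses.

Section 2 presents the estimator and Section 3 the lower bounds. Section 4 outlines the arguments, and the appendices contain the proofs.

### Notations

With $k=\lceil s\rceil-1$, the norm $\|f\|_{C^s}$ is the maximum of the uniform norms of the derivatives of order at most $k$ and of the $(s-k)$-Hölder constants of those of order $k$. We write $|E|$ for Lebesgue measure and $\mathbb T=\mathbb R/\mathbb Z$. Distances on tori are in the maximum norm. The constants $c,C>0$ may change from line to line. They depend only on $s$, $d$ and the fixed exponents $q,\varepsilon$ introduced below.

## 2 Upper bounds: Smoothness above the dimension

### 2.1 A local test

Let $A=A(s,d)$ be a large constant. Let $h$ be the smallest reciprocal of an integer such that
$$h\ge\max\{\sigma^{1/s},\ (A\log n/n)^{1/d}\}.$$
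Divide $[0,1]^d$ into closed cubes $Q$ of side $h$ and center $x_Q$, and set
$$N=nh^d,\qquad r=A_0h^s,\qquad \Lambda=\Big\lfloor\sqrt{N/(A\log n)}\Big\rfloor\ge1 .$$
Let $\mathcal G_Q$ be the set of polynomials of degree less than $s$ in $(x-x_Q)/h$ whose coefficients lie in $h^s\mathbb Z$ and have modulus at most $2A_0+2$. By Taylor's theorem, we can fix the integer $A_0=A_0(s,d)\ge10$ so that every $f\in\mathcal H^s$ admits a polynomial $g_Q$ with
$$\sup_Q|g_Q-f|\le r,\qquad g_Q+jr\in\mathcal G_Q\quad\text{for } j=-2,\dots,2.\tag{3}$$

Assign each real $y$ to the bin $b(y)=\lfloor y/r\rfloor$, and let $n_b$ be the number of entries of the observed list in bin $b$.

**Definition 1 (Score).** The score of $g\in\mathcal G_Q$ is
$$S(Q,g):=\sum_{i:\,X_i\in Q}\big(n_{b(g(X_i))}\wedge\Lambda\big)-n\int_Q\big(n_{b(g(x))}\wedge\Lambda\big)\,dx .$$
We accept $g$ if $S(Q,g)\ge0.03N$. A cube is *certified* if some $g\in\mathcal G_Q$ is accepted, and we then choose one such polynomial $\hat g_Q$.

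### 2.2 The estimator

Given $x$, let $x^*$ be a nearest point of the union of the certified cubes, and let $Q$ be a certified cube containing $x^*$. Set $\hat f(x)=\hat g_Q(x^*)$. If no cube is certified, let $\hat f$ be a median of the list. In both cases, truncate $\hat f$ to $[-1,1]$.

**Theorem 1 (Estimation for $s>d$).** *Let $s>d\ge1$, $n\ge C$, $\sigma\in[0,1]$ and $f\in\mathcal H^s$. Assume that the pairs $(X_i,Y_i)$ are i.i.d., with $X_i$ uniform and $\mathbb E[(Y_i-f(X_i))^2\mid X_i]\le\sigma^2$. Assume that the list has at most $n/2$ extraneous entries. Then, with probability at least $1-n^{-s}$,*
$$\|\hat f-f\|_\infty\le C\Big\{n\Big(\frac{\log n}{n}\Big)^{s/d}+\sqrt{n\log n}\;\sigma^{1-d/(2s)}\Big\}.$$

**Remark 1.** For fixed $s$ and $d$, there are polynomially many pairs $(Q,g)$. The proof tolerates an error of $N/200$ in each score, so the integral can be replaced by a Riemann sum of polynomial size. The estimator therefore runs in polynomial time.

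## 3 Lower bounds: The transition and the rates

Throughout this section, $d\ge2$.

### 3.1 Statements

**Theorem 2 (Impossibility for $s<d$).** *If $0<s<d$, then $\mathscr R(n,\sigma)\ge c$ for all $n\ge1$ and all $\sigma\ge0$.*

**Theorem 3 (Lower bounds for $s\ge d$).** *Let $s\ge d$ and $\varepsilon\in(0,1/2)$.*

*(a) For all $n\ge1$ and $\sigma\in(0,1]$, we have $\mathscr R(n,\sigma)\ge c\,\sigma^{1-d/s+\varepsilon}$.*

*(b) If $s>d$, $n\ge C$ and $\sigma\ge n^{-s/d}$, then $\mathscr R^+(n,\sigma)\ge c\,n^{-\varepsilon}\min\{1,\sqrt n\,\sigma^{1-d/(2s)}\}$.*

*(c) If $s=d$ and $n\ge C$, then $\mathscr R(n,0)\ge c\,n^{-\varepsilon}$.*

Together with Theorem 1, these bounds give the following.

**Corollary 1.** *For $s\ne d$, we have $\mathscr R(n,0)\to0$ if and only if $s>d$. For $s>d$, we have $\mathscr R(n,n^{-s/d})=n^{1-s/d+o(1)}$, and Eq. (2) holds.*

**Remark 2.** Some finer questions are not settled here. The lower bounds do not cover $d=1$, and at $s=d$ we do not exclude a subpolynomial rate. For $s>d$, we do not determine the exponent when $\sigma\ll n^{-s/d}$, nor that of $\mathscr R$ (as opposed to $\mathscr R^+$) when $\sigma\gg n^{-s/d}$.

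### 3.2 A prior that leaves the marginals unchanged

All these lower bounds use the same construction. Let $\Omega=(\mathbb R/2\mathbb Z)\times\mathbb T^{d-1}$. A point $(\theta,z)\in\mathbb T^d$ has two *lifts* $(u,z)\in\Omega$, with $u\in\{\theta,\theta+1\}$. Fix $\psi\in C_c^\infty((-1,1)^d)$ equal to $1$ on $[-1/2,1/2]^d$. For $i\ge3$ and $j\in2^{-i}\mathbb Z^d\cap[0,1)^d$, define on $\Omega$
$$\psi_{ij}(v)=\sum_{m\in\mathbb Z^d}(-1)^{m_1}\psi\big(2^i(v-j-m)\big).$$

**Definition 2 (Random phase).** Fix $q\in(d-1,d)$, $\rho\in(0,1]$ and $L\in\{3,4,\dots,\infty\}$. Let
$$w=\sum_{i\ge3}\alpha_i\sum_j\xi_{ij}\psi_{ij},\qquad \alpha_i=\kappa\,2^{-qi-(s+1)(i-L)_+},\qquad\kappa=\kappa_0\rho,$$
where the $\xi_{ij}$ are i.i.d. uniform on $[-1,1]$. Since $q>1$, we can fix $\kappa_0\le1$ so that $|w|,|\nabla w|\le1/100$ for all values of the coefficients. Let $U_w(t,z)$ be the unique solution $u$ of $u+w(u,z)=t$. The *phase* is $\Theta_w=U_w \bmod 1$.

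Fix $z$ and let $t$ be uniform. Then $U_w(t,z)$ has density $(1+\partial_uw(u,z))/2$ on $\mathbb R/2\mathbb Z$. Because $w(u+1,z)=-w(u,z)$,
$$\Theta_w(t,z)\ \text{is uniform on }\mathbb T,\ \text{for every } w\text{ and } z.\tag{4}$$

Consider a channel from $\mathbb T$ to $\mathbb R$. Let $\mu$ be its output law under uniform input, and let $p(\cdot,\theta)$ be the density of its output with respect to $\mu$ when the input is $\theta$. Put
$$\Gamma(\theta,\theta')=\int p(y,\theta)\,p(y,\theta')\,\mu(dy).$$
This kernel is symmetric, positive semidefinite and doubly stochastic.

For $n'\ge n$ and $\rho=n/n'$, perform the following experiment. Draw $w$ and uniform points $X_1,\dots,X_{n'}\in\Omega$, and pass each $\Theta_w(X_i)$ independently through the channel. Reveal $X_1,\dots,X_n$, and reveal all $n'$ outputs in uniformly random order. Let $\mathbf P$ be the law of what is revealed, and let $\mathbf Q=\mathrm{Unif}(\Omega)^{\otimes n}\otimes\mu^{\otimes n'}$.

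**Theorem 4 (Bounded second moment).** *Assume $\rho=1$ or $\rho\le1/2$. Assume that $\Gamma$ is bounded and, if $L<\infty$, that $\sup\Gamma\le1/\alpha_L$. Then*
$$\mathbb E_{\mathbf Q}\big[(d\mathbf P/d\mathbf Q)^2\big]\le D$$
*for a constant $D=D(s,d,q)$.*

## 4 Proof techniques

*Upper bound.* If $g$ approximates $f$ on $Q$, each design point of $Q$ tends to add a response to the bin that $g$ predicts. This creates a signal of order $N$. Truncating the counts at $\Lambda$ keeps the fluctuations of the score at order $\Lambda\sqrt N$. We prove this by decoupling with a random subset, a standard device [Ver18, Section 6.1].

The test is blind only on overfull bins, whose total length is $O(nr/\Lambda)$. By continuity, $f$ cannot vary by more than this order along a path of uncertified cubes.

*Second moment.* We use the expansion over cycles of a permutation introduced in [BH05] and extended to unequal sample sizes in [JWX25]. In those papers the underlying operator is deterministic. Here it is random, since it compares two independent draws from the prior, and we need exponential moments of its traces.

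Each trace is the return density of a Markov chain. We bound it by integrating out one coefficient of $w$ that affects only the last step, in the spirit of local nondeterminism [Ber73]. The $k$-th moment then grows at most like $C^k(k!)^{q/d}$. This gives exponential moments because $q<d$, which is where the threshold enters. Long cycles are controlled by a Schatten norm and a spectral gap.

*Extraneous entries.* After their predictable part is removed, the counts of a much larger independent sample can be encoded in $n/2$ extra entries. This corresponds to small $\rho$ in Theorem 4.

## References

[BDD21] F. Balabdaoui, C. R. Doss and C. Durot. Unlinked monotone regression. *J. Mach. Learn. Res.* 22, 2021.

[BDK+17] B. Bauer, L. Devroye, M. Kohler, A. Krzyżak and H. Walk. Nonparametric estimation of a function from noiseless observations at random points. *J. Multivariate Anal.* 160, 2017.

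[Ber73] S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23, 1973.

[BG73] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

[BH05] Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields* 131, 2005.

[CS16] A. Carpentier and T. Schlüter. Learning relationships between data obtained independently. *AISTATS*, 2016.

[DFG71] M. H. DeGroot, P. I. Feder and P. K. Goel. Matchmaking. *Ann. Math. Statist.* 42, 1971.

[DM24] C. Durot and D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. Preprint, 2024.

[GWX26] S. Gong, Y. Wu and J. Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186, 2026.

[Hör76] L. Hörmander. The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.* 62, 1976.

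[HSS17] D. Hsu, K. Shi and X. Sun. Linear regression without correspondence. *NeurIPS*, 2017.

[JWX25] S. Jiao, Y. Wu and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

[LWX24] L. Lufkin, Y. Wu and J. Xu. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693, 2024.

[Pei10] C. Peikert. An efficient and parallel Gaussian sampler for lattices. *CRYPTO*, 2010.

[PWC18] A. Pananjady, M. J. Wainwright and T. A. Courtade. Linear regression with shuffled data: Statistical and computational limits of permutation recovery. *IEEE Trans. Inform. Theory* 64, 2018.

[RW19] P. Rigollet and J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8, 2019.

[SS24] M. Slawski and B. Sen. Permuted and unlinked monotone regression in $\mathbb R^d$: An approach based on mixture modeling and optimal transport. *J. Mach. Learn. Res.* 25, 2024.

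[UHV18] J. Unnikrishnan, S. Haghighatshoar and M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Trans. Inform. Theory* 64, 2018.

[Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## A Proofs for Section 2: Upper bounds

We may assume that $h$ is well defined, which holds for $n\ge C$ and $\sigma\le1$. Let $\mathbb P_{\rm Poi}$ denote the model in which the number of pairs is Poisson with mean $n$, with the same extraneous entries. Let $\mathbb P_Q$ denote the law of one pair $(X,Y)$ given $X\in Q$.

### A.1 Concentration of the score

For a given pair $(Q,g)$, define
$$\lambda_{bb'}=N\,\mathbb P_Q\big(b(g(X))=b,\ b(Y)=b'\big),\qquad m(Q,g)=\sum_b\lambda_{bb}\,\mathbb P_{\rm Poi}(n_b<\Lambda).$$

**Lemma 1.** *If $A$ is large enough, then with probability at least $1-n^{-s}/2$ we have $|S(Q,g)-m(Q,g)|\le N/200$ for all $Q$ and all $g\in\mathcal G_Q$.*

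*Proof.* Fix $(Q,g)$ and work first under $\mathbb P_{\rm Poi}$. Let $k_{bb'}$ count the pairs with $X_i\in Q$, $b(g(X_i))=b$ and $b(Y_i)=b'$. These variables are independent and Poisson, with means $\lambda_{bb'}$ summing to $N$. We have
$$S(Q,g)=\sum_{b,b'}(n_b\wedge\Lambda)(k_{bb'}-\lambda_{bb'})=S_{\rm diag}+S_{\rm off},$$
where the two parts collect the terms with $b=b'$ and $b\ne b'$. Recall that $\mathbb Ee^{t(k-\lambda)}\le e^{\lambda t^2}$ if $k$ is Poisson with mean $\lambda$ and $|t|\le1$.

Let $B$ contain each integer independently with probability $1/2$. Then $S_{\rm off}=4\mathbb E_BS_B$, where $S_B$ is the sum of the terms with $b\in B$ and $b'\notin B$. For fixed $B$, the counts $(n_b)_{b\in B}$ depend only on pairs with $b(Y_i)\in B$. They are therefore independent of all $k_{bb'}$ with $b'\notin B$. Conditioning on them and using Jensen's inequality in $B$ gives
$$\mathbb Ee^{tS_{\rm off}}\le e^{16t^2\Lambda^2N},\qquad |t|\Lambda\le1/4 .$$

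The variables $D_b=(n_b\wedge\Lambda)(k_{bb}-\lambda_{bb})$ are independent, because $D_b$ depends only on pairs with $b(Y_i)=b$. Also, $n_b-k_{bb}$ is independent of $k_{bb}$. The Poisson identity $\mathbb E[(k-\lambda)F(k)]=\lambda\mathbb E[F(k+1)-F(k)]$ thus yields
$$\mathbb ED_b=\lambda_{bb}\,\mathbb P_{\rm Poi}(n_b<\Lambda).$$
By symmetrization, for $|t|\Lambda\le1/2$,
$$\mathbb Ee^{t(D_b-\mathbb ED_b)}\le\mathbb E\cosh(2tD_b)\le\mathbb E\cosh\big(2t\Lambda(k_{bb}-\lambda_{bb})\big)\le e^{4t^2\Lambda^2\lambda_{bb}}.$$

The Cauchy–Schwarz inequality now gives $\mathbb Ee^{t(S-m)}\le e^{40t^2\Lambda^2N}$ for $|t|\Lambda\le1/8$. Taking $t=\pm1/(16000\Lambda^2)$, we obtain
$$\mathbb P_{\rm Poi}\big(|S-m|>N/200\big)\le2e^{-cN/\Lambda^2}\le2n^{-cA}.$$
Conditioning on exactly $n$ pairs multiplies this bound by at most $C\sqrt n$. Since $h\ge n^{-1/d}$, there are at most $n^C$ pairs $(Q,g)$, with $C$ independent of $A$. A union bound concludes the proof. ∎

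### A.2 Proof of Theorem 1

We work on the event of Lemma 1, and use only that each score is within $N/100$ of $m(Q,g)$. Since $r\ge10\sigma$,
$$\mathbb P_Q(|Y-f(X)|>r)\le0.01 .\tag{5}$$

**Step 1: Accepted polynomials are accurate.** If $g$ is accepted, then $m(Q,g)\ge0.02N$, so $\mathbb P_Q(|g(X)-Y|\le r)\ge0.02$. By (3) and (5), $|g-g_Q|\le3r$ on at least one percent of $Q$. Lemma 4(i) below gives
$$\sup_Q|g-f|\le Cr.\tag{6}$$

**Step 2: Uncertified cubes are mapped to heavy bins.** Call a bin *light* if $\mathbb P_{\rm Poi}(n_b<\Lambda)\ge1/2$, and *heavy* otherwise. The expected counts sum to at most $3n/2$, so there are at most $3n/\Lambda$ heavy bins. Let $H$ be their closed $2r$-neighborhood in $\mathbb R$. Then $|H|\le15nr/\Lambda$.

Suppose that $\mathbb P_Q(b(Y)\text{ is light})\ge1/2$. Whenever $|Y-f(X)|\le r$, we have $b(Y)=b(g_Q(X)+jr)$ for some $|j|\le2$. Hence
$$\sum_{|j|\le2}m(Q,g_Q+jr)\ge0.49\,N/2 .$$
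One of these five polynomials has $m\ge0.049N$ and is accepted.

Consequently, if $Q$ is not certified, then $b(Y)$ is heavy with $\mathbb P_Q$-probability more than $1/2$. By (3) and (5), $g_Q\in H$ on a fraction at least $0.49$ of $Q$.

**Step 3: Uncertified cubes have a small image.** Let $Q$ be uncertified, and let $J_Q\supseteq f(Q)$ be the closed $r$-neighborhood of the interval $g_Q(Q)$. Lemma 4(ii) gives $|H\cap J_Q|\ge c|g_Q(Q)|$. Moreover, $H$ meets $g_Q(Q)$ and is a union of intervals of length at least $r$, so $|H\cap J_Q|\ge r$. Therefore $|J_Q|\le C|H\cap J_Q|$.

Any finite family of intervals has a subfamily with the same union that covers each point at most twice. It follows that
$$\Big|\bigcup_{Q\text{ uncertified}}f(Q)\Big|\le C|H|\le Cnr/\Lambda.\tag{7}$$

**Step 4: Conclusion.** Suppose that some cube is certified. If $x\neq x^*$, the segment $[x,x^*)$ lies in uncertified cubes. Its image under $f$ is an interval, of length at most $Cnr/\Lambda$ by (7). Together with (6), this gives $\|\hat f-f\|_\infty\le Cnr/\Lambda$.

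If no cube is certified, (7) bounds the length of the whole range of $f$. By (5), with probability at least $1-e^{-cn}$, at least $0.9n$ responses are within $r$ of this range. The list has at most $1.5n$ entries, so its median is also within $r$ of the range, and the same bound follows.

Finally, $nr/\Lambda\le C\sqrt{n\log n}\,h^{s-d/2}$ and $h\le2\max\{\sigma^{1/s},(A\log n/n)^{1/d}\}$. This proves the theorem. ∎

## B Proofs for Section 3: Lower bounds

### B.1 Proof of Theorem 4

Let $w,w'$ be independent draws from the prior. Define an operator $K$ on $L^2(\mathbb T)$ by
$$\langle\varphi,K\varphi'\rangle=\mathbb E_X\big[\varphi(\Theta_w(X))\,\varphi'(\Theta_{w'}(X))\big].$$
By (4), $K$ is doubly stochastic. Let $\Pi$ be the projection onto constants. The operator $\Gamma$ is trace class, and we set
$$T_\ell=\operatorname{tr}(K\Gamma)^\ell\quad(\ell=1,2,3),\qquad T_4=\operatorname{tr}(K^*\Gamma K\Gamma)^2,\qquad\gamma=1-\|K-\Pi\|_{\rm op}.$$
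The next two lemmas are proved in Sections B.4 and B.5.

**Lemma 2.** *Under the assumptions of Theorem 4, for every $w'$, $\ell\le4$ and integer $k\ge1$, we have $T_\ell\ge0$ and*
$$\mathbb E_wT_\ell^k\le(C\kappa^{-\ell})^k(k!)^{q/d}.$$

**Lemma 3.** *If $\rho=1$, then $\mathbb P_w(\gamma\le\eta)\le C\exp(-\eta^{-c})$ for every $w'$ and $\eta\in(0,1)$.*

Write $\tilde p=p-1$. Given $w$, the likelihood ratio is
$$\mathcal L_w=\mathbb E_\iota\prod_{i=1}^n\big(1+\tilde p(y_{\iota(i)},\Theta_w(x_i))\big),$$
where $\iota$ is a uniform injection of $\{1,\dots,n\}$ into $\{1,\dots,n'\}$. By (4), $\tilde p(y,\Theta_w(x))$ is centered in each of $x$ and $y$.

Expand $\mathcal L_w$ and $\mathcal L_{w'}$ over subsets $I,I'$ of $\{1,\dots,n\}$. A term of the product has zero $\mathbf Q$-mean unless $I=I'$ and $\iota(I)=\iota'(I)$. In that case $\iota^{-1}\iota'$ is a uniform permutation of $I$. Integrating over the $y$'s produces the kernel $\Gamma-1$, and a cycle of length $\ell$ then contributes
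$$\tau_\ell:=\operatorname{tr}(K\Gamma-\Pi)^\ell=\operatorname{tr}(K\Gamma)^\ell-1 .$$
Since $\binom nj/\binom{n'}j\le\rho^j$, the exponential formula for permutations gives
$$\mathbb E_{\mathbf Q}\mathcal L_w\mathcal L_{w'}=\sum_{j=0}^n\frac{\binom nj}{\binom{n'}j}\,\frac1{j!}\sum_{\pi\in S_j}\ \prod_{\text{cycles }\mathsf c\text{ of }\pi}\tau_{|\mathsf c|}\ \le\ \exp\Big(\sum_{\ell\ge1}\frac{\rho^\ell|\tau_\ell|}{\ell}\Big).\tag{8}$$

Let $M=\Gamma^{1/2}(K-\Pi)\Gamma^{1/2}$. Then $\tau_\ell=\operatorname{tr}M^\ell$, $\|M\|_{\rm op}\le1-\gamma$ and $\operatorname{tr}(M^*M)^2=T_4-1$. Hölder's inequality for Schatten norms gives $|\tau_\ell|\le T_4(1-\gamma)^{\ell-4}$ for $\ell\ge4$. The exponent in (8) is therefore at most $TG$, where
$$T=\sum_{\ell=1}^4\rho^\ell(1+T_\ell),\qquad G=1+\log\frac1{1-\rho(1-\gamma)} .$$

Fix $\nu\in(1,d/q)$, with conjugate exponent $\nu'$. Since $\kappa=\kappa_0\rho$, Lemma 2 gives $\|T\|_{L^k}\le Ck^{q/d}$ for all $k$. Hence $\mathbb Ee^{2T^\nu}\le C$. If $\rho\le1/2$ then $G\le2$, and if $\rho=1$ then $G$ has a doubly exponential tail by Lemma 3. In both cases $\mathbb Ee^{2G^{\nu'}}\le C$.

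Using $TG\le T^\nu+G^{\nu'}$ and Cauchy–Schwarz, we conclude that
$$\mathbb E_{\mathbf Q}(d\mathbf P/d\mathbf Q)^2=\mathbb E_{w,w'}\mathbb E_{\mathbf Q}\mathcal L_w\mathcal L_{w'}\le\mathbb Ee^{TG}\le C.\qquad∎$$

### B.2 Reduction to testing, and proof of Theorem 2

Let $J=\lceil16D\rceil$. For $a>0$, put $F(\theta)=a\cos2\pi\theta$ and
$$f_{k,w}(x)=F\big(\Theta_w(2kx_1,x_2,\dots,x_d)\big),\qquad k=1,\dots,J.$$
The map $x\mapsto(2kx_1,x_2,\dots,x_d)$ sends the uniform law on $[0,1]^d$ to the uniform law on $\Omega$. Let $\mathbf P_k$ be the law of the experiment of Section 3.2 when the covariates are drawn in $[0,1]^d$ and the phase is composed with this map. All the $\mathbf P_k$ have second moment at most $D$ with respect to the same product measure, which we still call $\mathbf Q$. For disjoint events $E_1,\dots,E_J$,
$$\frac1J\sum_k\mathbf P_k(E_k)\le\frac1J\sum_k\sqrt{D\,\mathbf Q(E_k)}\le\sqrt{D/J}\le\frac14 .$$

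Since $|w|\le1/100$, the function $f_{k,w}$ is uniformly within $a/10$ of $a\cos(4\pi kx_1)$. These $J$ cosines are at mutual $L^2$ distance $a$. An estimate within $a/4$ of $f_{k,w}$ thus determines $k$. So, whenever Theorem 4 applies, every possibly randomized estimator satisfies, for uniform $k$,
$$\mathbb P\big(\|\hat f-f_{k,w}\|_{L^2}\ge a/4\big)\ge3/4.\tag{9}$$

It remains to see how large $a$ can be. The $i$-th level of $w$ has $C^{s\vee1}$ norm at most $C\alpha_i2^{(s\vee1)i}$. The map $(u,z)\mapsto(u+w(u,z),z)$ and its inverse have bounded first derivatives. Summing over $i$ and applying Lemma 5, we get
$$\|f_{k,w}\|_{C^s}\le\begin{cases}Ca,&s<q,\\ Ca\,(1+\alpha_L2^{sL}),&s>q,\ L<\infty.\end{cases}\tag{10}$$

*Proof of Theorem 2.* Take $q\in(\max\{s,d-1\},d)$, $\rho=1$ and $L=\infty$. By (10), all the $f_{k,w}$ belong to $\mathcal H^s$ if $a$ is a small constant.

For $\sigma>0$, use the channel $\theta\mapsto F(\theta)+\sigma Z$. Its kernel $\Gamma$ is bounded by Lemma 6, so (9) gives $\mathscr R(n,\sigma)\ge3a/16$.

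As $\sigma\downarrow0$, the laws $\mathbf P_k$ and $\mathbf Q$ converge weakly to their noiseless versions. The second moment equals
$$\sup_\varphi\{2\mathbb E_{\mathbf P_k}\varphi-\mathbb E_{\mathbf Q}\varphi^2\},$$
with the supremum over bounded continuous $\varphi$. The bound $D$ therefore passes to the limit, and (9) also holds for $\sigma=0$. ∎

### B.3 Proof of Theorem 3

In each part, we choose $q<d$ close enough to $d$, depending on $\varepsilon$.

**Part (a).** Take $\rho=1$, the Gaussian channel, and $a=c_1\sigma^{1-q/s}$ with $c_1\le1$. Lemma 6 gives $\sup\Gamma\le C\sigma^{-q/s}$. We can thus satisfy $\sup\Gamma\le1/\alpha_L$ with $2^L\le C\sigma^{-1/s}$.

By (10), $\|f_{k,w}\|_{C^s}\le Cc_1$, which is at most $1/2$ for small $c_1$. Eq. (9) gives $\mathscr R(n,\sigma)\ge c\,\sigma^{1-q/s}$, as required.

**Part (b).** The statistician can add Gaussian noise to every entry of the list, so $\mathscr R^+$ is nondecreasing in $\sigma$. We may therefore assume $n^{-s/d}\le\sigma\le n^{-s/(2s-d)}$. Set
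$$m=\sqrt n\,\sigma^{-d/(2s)}\in[\sqrt n,n],\qquad a=n^{-\varepsilon}\sigma m\le n^{-\varepsilon},\qquad n'=2\lceil n^2/m\rceil .$$
Then $m/(4n)\le\rho\le m/(2n)\le1/2$.

We use the discrete channel of Lemma 6, for which $\sup\Gamma\le C(1+n^{-\varepsilon}m)\le m$ when $n$ is large. Let $L\ge3$ be the smallest integer with $\alpha_L\le1/m$. Since $\kappa m\le Cm^2/n=C\sigma^{-d/s}$, we have $2^{sL}\le C\sigma^{-d/q}$. By (10), for $q$ close to $d$ and $n$ large,
$$\|f_{k,w}\|_{C^s}\le Cn^{-\varepsilon}(1+\sigma^{1-d/q})\le Cn^{-\varepsilon+s(1/q-1/d)}\le1 .$$
Thus $f_{k,w}\in\mathcal H^s$, and (9) holds for estimators that see the $n$ covariates and the pooled list of $n'$ discrete outputs. We now convert this list into an admissible observation.

Let $\mathcal Y$ be the set of grid points of modulus at most $a+\sigma\log n$. Its cardinality satisfies $\#\mathcal Y\le Cn^{-\varepsilon}m\log^2n$. With probability $1-o(1)$, all $n'$ outputs lie in $\mathcal Y$.

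For $y\in\mathcal Y$, let $V_y$ count the outputs equal to $y$ among the $n'-n$ whose covariates are hidden. By (4), these counts are independent of $k$, of $w$ and of the first $n$ pairs. Put
$$B_y=C\big(\sqrt{\mathbb EV_y\log n}+\log n\big),\qquad c_y=\lfloor(\mathbb EV_y-B_y)_+\rfloor .$$
By Bernstein's inequality, with probability $1-o(1)$ we have $0\le V_y-c_y\le2B_y+1$ for all $y\in\mathcal Y$. On this event,
$$\sum_y(V_y-c_y)\le C\big(\sqrt{\#\mathcal Y\,n'\log n}+\#\mathcal Y\log n\big)=o(n).$$

Delete up to $c_y$ copies of each $y$ from the pooled list, and add independent $\mathsf N(0,\sigma^2/2)$ noise to each remaining entry. By Lemma 6, the result is within $o(1)$ in total variation of model (1) with at most $n/2$ independent extraneous entries. Eq. (9) yields $\mathscr R^+(n,\sigma)\ge a/8$, which is the claim.

**Part (c).** We create noise by perturbing the function on a very fine scale. Let $b=n^{-2/d}/\log n$ and $\sigma=b^d/\log n$. Take $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)^2=1$. With independent standard Gaussians $Z_j$, set
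$$\zeta(x)=\sigma\sum_jZ_j\,\chi(x/b-j).$$

With probability $1-o(1)$, the design points are pairwise at least $2b$ apart in the maximum norm. Given such a design, the $\zeta(X_i)$ are i.i.d. $\mathsf N(0,\sigma^2)$. Also, with probability $1-o(1)$, we have $\|\zeta\|_{C^d}\le1/2$ and $\|\zeta\|_\infty\le\sigma\log n$.

Take $f_{k,w}$ and $a=c_1\sigma^{1-q/d}$ from part (a). Then $f_{k,w}+\zeta\in\mathcal H^d$ with probability $1-o(1)$. Its noiseless data are within $o(1)$ in total variation of the noisy data of $f_{k,w}$. Since $\sigma\log n=o(a)$, Eq. (9) gives $\mathscr R(n,0)\ge a/16\ge c\,n^{-\varepsilon}$. ∎

### B.4 Proof of Lemma 2

Say that the index $(i,j)$ *touches* $v\in\mathbb T^d$ if $\operatorname{dist}(v,j)<2^{-i}$. The value and the gradient of $w$ at the lifts of $v$ depend only on the coefficients whose indices touch $v$.

**Step 1: Traces as return densities.** By (4), $K=\int K_z\,dz$, where $K_z$ is the doubly stochastic operator obtained by fixing $z\in\mathbb T^{d-1}$.

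A $K_z$-step from $\theta$ chooses a lift $u$ with probability $(1+\partial_uw(u,z))/2$ and moves to $\Theta_{w'}(u+w(u,z),z)$. We say that this step *reads* the point $(\theta,z)$.

A $K_z^*$-step is the same with $w$ and $w'$ exchanged. It chooses some $t$ without reference to $w$, moves to $\theta^+=\Theta_w(t,z)$, and *reads* the point $(\theta^+,z)$. A $\Gamma$-step reads nothing.

We realize all random choices through auxiliary uniform variables independent of $w$. The following property then holds.

$(\star)$ *If $(i,j)$ touches no point read along a trajectory, then changing $\xi_{ij}$ does not change the trajectory.*

This is immediate for a $K_z$-step. For a $K_z^*$-step, the old solution of $u+w(u,z)=t$ remains a solution after the change, and the solution is unique.

Expand each factor $K$ or $K^*$ of $T_\ell$ as an integral, over variables $z_1,\dots,z_\ell$. The integrand is a nonnegative trace. Let $\delta_m$ be the distance from $z_m$ to the nearest other variable, and let $E=\{\delta_\ell=\max_m\delta_m\}$. For $\ell=1$, let $E$ be the whole space.

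Cyclic shifts, together with taking adjoints when $\ell=4$, can move any $z_m$ to the last position while preserving the form of the product and its trace. So $T_\ell$ is at most $\ell$ times the integral over $E$.

A *run* draws $z_1,\dots,z_\ell$ and $\theta_0$ independently and uniformly. Starting from $\theta_0$, it performs all the steps that precede the last factor $K_{z_\ell}$. Call the state reached $\theta$, and put $v=(\theta,z_\ell)$. All steps are doubly stochastic, so $v$ is uniform on $\mathbb T^d$ for every fixed $w$. For $H\ge0$, define
$$Z_v(H)=\sum_{u\in\{\theta,\theta+1\}}H\big(\Theta_{w'}(u+w(u,z_\ell),z_\ell)\big).$$
Bounding the two lift probabilities in the last step by one, we obtain
$$T_\ell\le\ell\,\mathbb E_{\rm run}W,\qquad W=\mathbf 1_E\,Z_v\big(\Gamma(\cdot,\theta_0)\big).$$

Let $m_k=\mathbb E[W_1\cdots W_k]$, where the $k$ runs are independent given their common $w$. It suffices to prove that
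$$m_k\le C\kappa^{-\ell}k^{q/d}\,m_{k-1}.\tag{11}$$

**Step 2: Integrating out one coefficient.** Let $V$ be the set of points read by the first $k-1$ runs, including their final points. Then $\#V\le4k$. Let $V'$ be the set of points read by the $k$-th run before its final point $v$. Put
$$\Delta=\operatorname{dist}(v,V\cup V'),\qquad \overline W=W_1\cdots W_{k-1},$$
where the distance to the empty set is taken to be $1/2$.

Let $H\ge0$ be a function determined by $\theta_0$, with $\int H\le1$ and, if $L<\infty$, $\sup H\le1/\alpha_L$. We claim that
$$\mathbb E\big[\overline W\mathbf 1_EZ_v(H)\big]\le C\kappa^{-1}\,\mathbb E\big[\overline W\mathbf 1_E\Delta^{-q}\big].\tag{12}$$

Almost surely $\Delta>0$. Let $i\ge3$ be the smallest level with $2^{1-i}\le\Delta$, so that $2^{-i}\ge\Delta/4$. Let $j$ be a grid point of level $i$ nearest to $v$. Then $|\psi_{ij}|=1$ at both lifts of $v$, and $(i,j)$ touches no point of $V\cup V'$.

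Split the expectation according to the value of $(i,j)$. By $(\star)$, the event that a given index is selected does not depend on $\xi_{ij}$. On that event, neither do $\overline W$, $\mathbf 1_E$, $v$ and $\Delta$.

Now integrate over $\xi_{ij}$. For each lift, $u+w(u,z_\ell)$ is uniform on an interval of length $2\alpha_i$. By (4), $\int_{\mathbb R/2\mathbb Z}H(\Theta_{w'}(t,z_\ell))\,dt\le2$. So the average of $Z_v(H)$ is at most $2/\alpha_i$.

If $i\le L$, this is at most $2\kappa^{-1}(4/\Delta)^q$. If $i>L$, we use instead $Z_v(H)\le2/\alpha_L\le2\kappa^{-1}(4/\Delta)^q$. This proves (12), which we apply with $H=\Gamma(\cdot,\theta_0)$.

**Step 3: Distance to earlier runs.** We have $\Delta^{-q}\le\operatorname{dist}(v,V)^{-q}+\operatorname{dist}(v,V')^{-q}$. Given $w$ and the earlier runs, $v$ is uniform, so $\mathbb P(\operatorname{dist}(v,V)\le\delta)\le Ck\delta^d$. Because $q<d$,
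$$\mathbb E\big[\overline W\operatorname{dist}(v,V)^{-q}\big]\le Ck^{q/d}\,m_{k-1}.\tag{13}$$
For $\ell=1$, the set $V'$ is empty, and (11) follows.

**Step 4: Distance within the current run.** Suppose that $\ell\in\{3,4\}$. On $E$, we have $\operatorname{dist}(v,V')\ge\max_m\delta_m$.

If $\max_m\delta_m\le\delta$, the graph joining those $z_m$ that are within distance $\delta$ has no isolated vertex. It therefore has two distinct edges, an event of probability at most $C\delta^{2(d-1)}$. Since $q<d\le2(d-1)$, we get $\mathbb E(\max_m\delta_m)^{-q}\le C$. The $z_m$ are independent of $\overline W$, so (11) follows.

Suppose finally that $\ell=2$, so that $V'=\{(\theta_0,z_1)\}$. Put $\beta=q-d+1\in(0,1)$. The state $\theta$ does not depend on $z_2$, and
$$\int\operatorname{dist}(v,V')^{-q}\,dz_2\le C\operatorname{dist}(\theta,\theta_0)^{-\beta}.$$
Averaging over the $\Gamma$-step and the first lift bounds the right side by $C\,Z_{(\theta_0,z_1)}(H)$, where
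$$H(\theta')=c\int\Gamma(\theta',\theta)\operatorname{dist}(\theta,\theta_0)^{-\beta}\,d\theta .$$
For small $c$, we have $\int H\le1$ and $\sup H\le\sup\Gamma$. Apply Steps 2 and 3 once more, now at the uniform point $(\theta_0,z_1)$ and with $V'$ empty. This gives
$$\mathbb E\big[\overline W\operatorname{dist}(v,V')^{-q}\big]\le C\kappa^{-1}k^{q/d}\,m_{k-1}.$$
Together with (12) and (13), this proves (11) for $\ell=2$. ∎

### B.5 Proof of Lemma 3

Write $z=(\zeta,z')$ with $\zeta\in\mathbb T$; the variable $z'$ is absent when $d=2$. Consider the real-valued map
$$\Phi(u,z)=U_{w'}(u+w(u,z),z).$$
It satisfies $|\Phi-u|\le1/50$, $|\partial_u\Phi|\le2$ and $|\nabla_z\Phi|\le1$. Let $\delta$ be the minimum over $u$ of the oscillation of $\zeta\mapsto\Phi(u,\zeta,0)$.

**Step 1: $\gamma\ge c\,\delta^{2d}$.** Fix $u_0$, and let $I$ be the middle half of an interval of length $\delta$ contained in the range of $\Phi(u_0,\cdot,0)$. If $|u-u_0|\le\delta/16$ and $\|z'\|_2\le\delta/8$, the range of $\Phi(u,\cdot,z')$ still contains $I$.

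The image of Lebesgue measure under a $1$-Lipschitz map dominates Lebesgue measure on its range. Also, each lift has probability at least $1/4$. Hence
$$K(\theta,\cdot)\ge c\,\delta^{d-2}\,\mathrm{Leb}|_{I\bmod 1}\qquad\text{whenever }\operatorname{dist}(\theta,u_0)\le\delta/16 .$$
Covering $\mathbb T$ by finitely many such arcs, we see that $KK^*$ dominates the kernel $c\,\delta^{2d-3}\mathbf 1\{\operatorname{dist}(\theta,\theta')\le\delta/32\}$. For $\varphi$ of mean zero, it follows that
$$\|\varphi\|^2-\|K^*\varphi\|^2\ge c\,\delta^{2d-3}\int_{|t|\le\delta/32}\|\varphi(\cdot+t)-\varphi\|^2\,dt\ge c\,\delta^{2d}\|\varphi\|^2 .$$
The last inequality uses Parseval's identity and the bound $\int_{|t|\le\delta/32}(1-\cos2\pi jt)\,dt\ge c\,\delta^3$ for integers $j\neq0$. This proves the claim.

**Step 2: The tail of $\delta$.** If $\delta\le\eta$, then the oscillation is at most $5\eta$ at some $u$ in a fixed $\eta$-net of $\mathbb R/2\mathbb Z$. This net has at most $3/\eta$ points. Fix one of them.

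For small $\eta$, let $i\geq3$ be the largest integer with $\kappa_02^{-(q+s+1)i}\ge\sqrt\eta$. Then $\alpha_i\ge\sqrt\eta$ for every $L$, and $2^i\ge c\,\eta^{-c}$.

Consider the $2^{i-2}$ points $(u,4m2^{-i},0)$, for $1\le m\le 2^{i-2}$. Each has an index of level $i$ whose bump equals $\pm1$ there and which touches none of the other points. Conditionally on all other coefficients, the values of $\Phi$ at these points are independent, with densities at most $1/\alpha_i$. Therefore
$$\mathbb P_w(\delta\le\eta)\le\frac3\eta\,(10\sqrt\eta)^{2^{i-2}-1}\le C\exp(-\eta^{-c}).$$
Combining this with Step 1 proves the lemma. ∎

## C Auxiliary lemmas

**Lemma 4.** *Let $g$ be a polynomial of degree at most $k$ on a cube $Q\subset\mathbb R^d$, and let $\eta>0$. The constants below depend on $k,d,\eta$.*

*(i) If $|g|\le r$ on a subset of $Q$ of measure at least $\eta|Q|$, then $\sup_Q|g|\le Cr$.*

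*(ii) If $H\subset\mathbb R$ is Borel and $g\in H$ on a subset of $Q$ of measure at least $\eta|Q|$, then $|H\cap g(Q)|\ge c|g(Q)|$.*

*Proof.* Part (i) is the multivariate Remez inequality [BG73].

For (ii), we may assume that $g$ is not constant, and rescale so that $Q=[0,1]^d$ and $|g(Q)|=1$. Some partial derivative, say $\partial_1g$, has uniform norm at least $1/d$. By (i), there is $c_1>0$ such that $|\partial_1g|\ge c_1$ outside a set of measure $\eta/2$. On each line parallel to the first axis, $g$ is either constant or at most $k$-to-one. A change of variables on these lines gives
$$c_1\eta/2\le\int_{\{g\in H\}}|\partial_1g|\le k\,|H\cap g(Q)|.\qquad∎$$

The following are the standard tame estimates for Hölder norms [Hör76, Appendix A].

**Lemma 5.** *Let $s\ge1$. Let $\Psi$ be a diffeomorphism of a flat torus such that $\Psi$ and $\Psi^{-1}$ have first derivatives bounded by $2$. Then, for lifts restricted to a fundamental domain, $\|\Psi^{-1}\|_{C^s}\le C(1+\|\Psi\|_{C^s})$. For every fixed smooth function $F$, we also have $\|F\circ\Psi^{-1}\|_{C^s}\le C_F(1+\|\Psi^{-1}\|_{C^s})$.*

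The second assertion of the last lemma is a familiar property of discrete Gaussians; see, e.g., [Pei10].

**Lemma 6.** *Let $F(\theta)=a\cos2\pi\theta$, $\sigma>0$ and $n\ge3$. The Gaussian channel outputs $F(\theta)+\sigma Z$. The discrete channel outputs $y\in(\sigma/\log n)\mathbb Z$ with probability proportional to $\exp(-(y-F(\theta))^2/\sigma^2)$.*

*For both channels, $\sup\Gamma\le C(1+a/\sigma)$. Moreover, adding independent $\mathsf N(0,\sigma^2/2)$ noise to the discrete output gives a law within $Ce^{-c\log^2n}$ of $\mathsf N(F(\theta),\sigma^2)$ in total variation.*

*Proof.* Let $\eta=\min\{1,\sigma/(\pi a)\}$. If $\operatorname{dist}(\theta,\theta')\le\eta/2$, then $|F(\theta)-F(\theta')|\le\sigma$. For either channel, the likelihood of $y$ under $\theta$ is then at most $Ce^{2|y-F(\theta)|/\sigma}$ times its likelihood under $\theta'$. Integrating over such $\theta'$ gives
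$$p(y,\theta)\le C\eta^{-1}e^{2|y-F(\theta)|/\sigma}.$$
Hence $\Gamma(\theta,\theta)=\mathbb E[p(Y,\theta)\mid\theta]\le C/\eta$. Cauchy–Schwarz extends this bound off the diagonal.

Let $\phi_t$ be the density of $\mathsf N(0,t^2)$. We have
$$\phi_{\sigma/\sqrt2}(y-F)\,\phi_{\sigma/\sqrt2}(x-y)=\phi_\sigma(x-F)\,\phi_{\sigma/2}\big(y-(x+F)/2\big).$$
For $t\ge\sigma/2$ and any $y_0$, Poisson summation over the grid gives
$$\frac{\sigma}{\log n}\sum_y\phi_t(y-y_0)=1+O(e^{-c\log^2n}).$$
Apply this to the last factor above and to the normalizing constant of the channel. The density of the noisy discrete output is then $\phi_\sigma(x-F)\,(1+O(e^{-c\log^2n}))$, uniformly in $x$. ∎
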